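# The Round Complexity of Stochastic Batched Convex Optimization over Classes of Bounded Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm minimizes a bounded Lipschitz convex function on $[0,1]^d$ by making $n$ noisy evaluations in each of several rounds. We show that, in the worst case, expected error $\epsilon$ requires a number of rounds of order
$$1+d\log\frac{\sqrt d+\sqrt{\log n}}{\sqrt d+\sqrt{\log (n\epsilon^2)}} .$$
This many rounds suffice whenever the objective lies in a known class whose metric entropy, at a scale slightly below $\epsilon$, is at most $\epsilon\sqrt n$. The hard instances satisfy this condition. Both bounds have absolute constants, and both require $\epsilon$ to be separated from $1$ and from $n^{-1/2}$ by a fixed power of $d+\log n$.

For Lipschitz families with polynomially many parameters, and $n$ at least a suitable polynomial in $d$, the worst-case cost of reaching the sequential rate up to a factor $\mathrm{poly}(d,\log n)$ is therefore $\Theta(\sqrt{d\log n})$ rounds when $n\le e^d$. The familiar $d\log\log n$ appears only for larger batches. The upper bound does not cover the class of all convex functions, and our algorithm is not computationally efficient.

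**Keywords:** stochastic convex optimization, adaptivity, parallel complexity, simulated annealing

## 1. Introduction

A cluster can run a million simulations in the time one processor runs a single one, and a trial can enroll many patients at once. In both cases the expensive step is waiting for one set of results before choosing the next. We ask how often an optimization method has to wait.

Duchi, Ruan and Yun (2018) studied this question for convex functions, with $M$ rounds of $n$ noisy queries. Holding $d$ fixed and letting $n$ grow, they found that the sequential rate takes on the order of $d\log\log n$ rounds. Their constants depend on $d$, exponentially so in the upper bounds, and they left the dimension dependence open. Their results thus say little about batches of size $d^{100}$, or even $e^{\sqrt d}$.

We let $d$, $n$ and the target error $\epsilon$ vary together. For noisy function values the governing quantity is
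$$\mathsf R_0:=1+d\log\frac{\sqrt d+\sqrt{\log n}}{\sqrt d+\sqrt{\log(n\epsilon^2)}} . \tag{1}$$
For $\epsilon$ in the range (2) below, we prove a lower bound $c\,\mathsf R_0$. We also prove an upper bound $C\,\mathsf R_0$ for every class that satisfies the entropy condition (3). There is no logarithmic gap. For families with polynomially many parameters, the worst-case number of rounds needed for error $\mathrm{poly}(d,\log n)/\sqrt n$ is as follows.

| Batch size | Rounds |
|---|---|
| $n=d^{a}$, with $a$ a large constant | $\Theta(\sqrt{d\log d})$ |
| $d^a\le n\le e^d$ | $\Theta(\sqrt{d\log n})$ |
| $n\ge \exp(d^2)$ | $\Theta(d\log\log n)$ |

When $n\le e^d$, the lower bound holds even with exact values and exact subgradients, while the algorithm uses only noisy values.

Two lines of earlier work meet in (1). The first is statistical. Perchet et al. (2016) and Gao et al. (2019) obtained doubly logarithmic batch counts for finite bandits, as did Liu et al. (2024) for nondegenerate functions. Duchi et al. (2018) belongs to this line.

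The second concerns exact oracles in high dimension and begins with Nemirovski (1994), who proved a deterministic lower bound of order $(d/\log(dn))^{1/3}\log(1/\epsilon)$. Randomized smoothing (Duchi et al., 2012) and its refinement by Bubeck et al. (2019) use $\tilde O(d^{1/4}/\epsilon)$ and $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds on the unit ball. For $\epsilon\le1/d$, neither improves on the $O(d\log(1/\epsilon))$ rounds of sequential cutting planes. Bubeck et al. also proved a lower bound of $\sqrt{d/\log n}$ rounds, up to a logarithm. Diakonikolas and Guzmán (2019) conjectured a high-accuracy lower bound of order $(d/\log n)\log(1/\epsilon)$.

Our lower bound removes the logarithmic loss of Bubeck et al. and gains a factor $\log(1/\epsilon)$. Our upper bound shows that, in the range (2) and for $\log n=o(d)$, no class satisfying (3) forces the conjectured number of rounds on a randomized algorithm.

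**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf B$ for its unit ball, and $\mathbf D=[0,1]^d$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $n\ge3$ and set $\Lambda:=d+\log n$.

## 2. Problem Formulation

A *class* $\mathcal F$ is a set of convex, 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $0\le f\le1$ on $\mathbf D$. The algorithm knows $\mathcal F$ and may be randomized. In each of $M$ rounds it chooses at most $n$ points of $\mathbf D$, repetitions allowed, using the replies from earlier rounds. It then outputs $\widehat X\in\mathbf D$.

An oracle in $\mathcal O_0$ returns $f(x)$ plus noise. An oracle in $\mathcal O_1$ also returns a subgradient plus noise. Given the past and the current queries, the noise terms are independent, centered and 1-subgaussian. They may vanish. As in Duchi et al. (2018), the minimax risk is
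$$\mathfrak M_M(\mathcal F,\mathcal O)=\sup_{\text{oracle in }\mathcal O}\ \inf_{\text{algorithm}}\ \sup_{f\in\mathcal F}\ \mathbb E\Big[f(\widehat X)-\min_{\mathbf D}f\Big].$$
Let $M^\star(\mathcal F,\mathcal O)$ be the least $M$ for which this risk is at most $\epsilon$.

We fix a sufficiently large absolute constant $A$ and consider errors in the range
$$\Lambda^{A}/\sqrt n\ \le\ \epsilon\ \le\ \Lambda^{-A}. \tag{2}$$

Let $H(\mathcal F,\gamma)$ be the logarithm of the size of a smallest subset of $\mathcal F$ that approximates every member within $\gamma$, uniformly on $\mathbf D$. The upper bound assumes
$$H(\mathcal F,\epsilon\Lambda^{-A})\le \epsilon\sqrt n . \tag{3}$$
Informally, the batch must be large compared with the number of bits that describe the objective.

Alongside (1), we use
$$\mathsf R_1:=1+\frac{\log(1/\epsilon)}{\sqrt{(\log n)/d}+(\log n)/d}.$$

## 3. The main ideas

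At error $h$, a batch buys about $nh^2$ evaluations of accuracy $h$. Put $\kappa=\log(nh^2)$. The optimal amortized progress per round turns out to be
$$\Delta\kappa\ \asymp\ -\big(\sqrt{\kappa/d}+\kappa/d\big). \tag{4}$$
Integrating from $\kappa=\log n$ to $\kappa=\log(n\epsilon^2)$ gives (1). The second term of (4) is the recursion of Duchi et al. (2018). The first term dominates whenever $\kappa<d$.

### 3.1. Attaining the rate

We follow the measures $\nu_\beta\propto e^{-\beta t}$ on the epigraph $\{(x,t):t\ge f(x)\}$ as $\beta$ increases. The cooling estimate of Lovász and Vempala (2006) and Kalai and Vempala (2006) shows that a step of size (4) in $\log\beta$ changes $\nu_\beta$ by a density ratio of typical size at most $e^{O(\kappa)}$. One batch drawn near $\nu_\beta$ therefore examines most of the next measure, and we can discard the candidate functions that disagree with the data there.

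The difficulty lies in the part that is not examined. A region of small mass can grow by $e^{\kappa}$ at the next step and then take over. To continue, we must cover all but $e^{-\Omega(\kappa)}$ of the new measure, including places where no candidate has been tested.

Convexity makes this possible. Lemma 6 shows that if many convex bodies agree very closely outside one *common* set of polynomially small mass, then their convex hull is at most twice as large as a reference body among them. We add surviving epigraphs to a hull greedily until each survivor is almost contained in it. This restores exponentially accurate coverage without another query.

### 3.2. Limits on the rate

For $\log n\gtrsim d$ we hide the minimizer in nested cubes, as in Duchi et al. (2018) and Smith et al. (2017). We choose the cubes at random and make one relative-entropy comparison for the whole transcript. This gives a bound that is uniform in $d$ and $M$.

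For $\log n\lesssim d$ we use Nemirovski's chain of hidden directions and shield it with a variant of the wall of Bubeck et al. (2019). Each link has its own wall, and successive links are damped by a factor $1-\Theta(\sqrt{(\log n)/d})$. A round reveals one link, so it reduces the error only at this rate.

## 4. Lower Bounds

**Theorem 1.** *Assume (2). There is a class $\mathcal F_{\rm hard}$, depending only on $d$ and $n$, such that $H(\mathcal F_{\rm hard},\gamma)\le C\Lambda^2\log(2/\gamma)$ for $0<\gamma\le1$ and*
$$M^\star(\mathcal F_{\rm hard},\mathcal O_0)\ge c\,\mathsf R_0,\qquad M^\star(\mathcal F_{\rm hard},\mathcal O_1)\ge c\,\mathsf R_1 .$$

The proof is in Appendix B. We make three remarks.

1. The bounds apply to every larger class, including all Lipschitz convex functions.
2. The second bound is proved for an exact oracle. Both bounds hold under standard Gaussian noise, since an algorithm could add noise to exact replies itself.
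3. Under (2), $H(\mathcal F_{\rm hard},\epsilon\Lambda^{-A})\le C\Lambda^3\le\epsilon\sqrt n$. So the hard class satisfies (3).

## 5. Upper Bounds

**Theorem 2.** *Assume (2), and let $\mathcal F$ satisfy (3). There is an algorithm that uses at most $C\,\mathsf R_0$ rounds and has expected error at most $\epsilon$ for every $f\in\mathcal F$ and every oracle in $\mathcal O_0$.*

*Consequently, if $\mathcal F$ also contains $\mathcal F_{\rm hard}$, then $M^\star(\mathcal F,\mathcal O_0)\asymp\mathsf R_0$. If moreover $n\le e^d$ or $\epsilon\ge n^{-1/3}$, then $M^\star(\mathcal F,\mathcal O_1)\asymp\mathsf R_1\asymp\mathsf R_0$.*

The proof occupies Appendices C and D. The first corollary covers Lipschitz families with polynomially many bounded parameters.

**Corollary 3.** *Fix $b>0$ and put $B=\max\{A,b+1\}$. Suppose that $n\ge\Lambda^{8B}$ and $H(\mathcal F,\gamma)\le\Lambda^b\log(2/\gamma)$ for $0<\gamma\le1$. Then error $\Lambda^B/\sqrt n$ is attainable from noisy values in*
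$$C\,d\log\big(1+\sqrt{(\log n)/d}\big)$$
*rounds. If $\mathcal F\supset\mathcal F_{\rm hard}$, this is optimal up to a factor depending only on $b$.*

The second covers statistical learning with a known loss and an arbitrary unknown data distribution.

**Corollary 4.** *Let $\ell(x;\xi)$, for $\xi\in[0,1]^q$, be convex in $x$, 1-Lipschitz in each argument, and $[0,1]$-valued for $x\in\mathbf D$. Let $\mathcal F$ consist of the risks $\mathbb E\,\ell(\cdot;\xi)$ under all distributions of $\xi$. If $n^{-1/14}\le\epsilon\le\min\{\Lambda^{-A},1/q\}$, then $M^\star(\mathcal F,\mathcal O_0)\le C\,\mathsf R_1$.*

We leave three questions open. The class of all Lipschitz convex functions has entropy exponential in $d$, and we have not proved that $C\,\mathsf R_0$ rounds suffice for it. With noisy subgradients, our bounds need not match when both $n>e^d$ and $\epsilon<n^{-1/3}$. Finally, the algorithm enumerates a net of $\mathcal F$, and we do not know how to attain the same number of rounds efficiently.

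## Appendix A. Roadmap and preliminaries

Appendix B proves Theorem 1. Appendix C proves the convex hull lemma, which Appendix D uses for Theorem 2. Appendix E proves the corollaries. We use three standard facts.

* **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
* **(F2)** A real log-concave random variable with mean 0 and variance 1 has density at most 1 and is nonnegative with probability at least $1/e$ (Lovász and Vempala, 2007).
* **(F3)** If $v$ is uniform on the unit sphere of a $q$-dimensional subspace and $|u|\le1$, then $\mathbb P(|\langle u,v\rangle|>\eta)\le2e^{-q\eta^2/2}$ (Ball, 1997).

Put $\kappa_0=\log n$, $\kappa_1=\log(n\epsilon^2)$ and $\Phi(\kappa)=d\log(\sqrt d+\sqrt\kappa)$. Then $\Phi$ is concave, and
$$\Phi'(\kappa)=\frac1{2(\sqrt{\kappa/d}+\kappa/d)},\qquad \mathsf R_0=1+\Phi(\kappa_0)-\Phi(\kappa_1),\qquad \mathsf R_1=1+(\kappa_0-\kappa_1)\Phi'(\kappa_0).$$

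**Lemma 5.** *Assume (2).*

*(a) $\mathsf R_1\le\mathsf R_0\le\Lambda$.*

*(b) If $\kappa_0\le d$ or $\epsilon\ge n^{-1/3}$, then $\mathsf R_0\le C\mathsf R_1$.*

*(c) If $\kappa_0\ge d/1600$, then $\mathsf R_0-1\le Cd\log\frac{d+\kappa_0}{d+\kappa_1}$.*

**Proof.** Concavity gives $\mathsf R_1\le\mathsf R_0$. Also
$$\Phi(\kappa_0)-\Phi(\kappa_1)\le\sqrt d\,(\sqrt{\kappa_0}-\sqrt{\kappa_1})\le(\kappa_0-\kappa_1)\sqrt{d/\kappa_0}\le\Lambda/2 .$$
This proves (a) and the first case of (b). In the second case $\kappa_1\ge\kappa_0/3$, so $\Phi'(\kappa_1)\le3\Phi'(\kappa_0)$.

For (c), integrate the inequality $\Phi'(\kappa)\le C/(1+\kappa/d)$, which holds for $\kappa\ge d/3200$. If $\kappa_1<d/3200$, the omitted interval contributes at most $d$, and in that case $\log\frac{d+\kappa_0}{d+\kappa_1}\ge c$. ∎

## Appendix B. Proof of Theorem 1

Fix an $M$-round algorithm and put $m=M+1$. By Lemma 5(a) we may assume $m\le2\Lambda$. Our exact first-order oracle returns the value and the subgradient of least norm.

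### B.1. Nested cubes

Fix $\theta_1,\dots,\theta_m\in(0,1]$ and define
$$r_0=\tfrac12,\qquad r_t=\theta_tr_{t-1}/4,\qquad h_t=4^{-t}r_t .$$
Let $u_0$ be the center of $\mathbf D$. Draw $u_t$ uniformly from the $\ell_\infty$ ball of radius $r_{t-1}/4$ about $u_{t-1}$, and let $B_t$ be the closed $\ell_\infty$ ball of radius $r_t$ about $u_t$. Set
$$\phi_t(x)=\tfrac12\sum_{s<t}h_s+4^{-t}\|x-u_t\|_\infty,\qquad f_t=\max_{0\le s\le t}\phi_s,\qquad f=f_m .$$

If $w:=\|x-u_t\|_\infty\ge r_t$, then $r_t/2+(w+r_t/4)/4\le w$, so $\phi_{t+1}(x)\le\phi_t(x)$. The cubes are nested, so $\phi_s\le\phi_t$ outside the interior of $B_t$ for all $s>t$. By convexity, $\phi_s\le\phi_t(u_t)+h_t$ on $B_t$. Hence
$$f=f_t\ \text{ outside }B_t,\qquad 0\le f-f_t\le h_t. \tag{5}$$
Taking $t=0$ shows that $0\le f\le1$ on $\mathbf D$.

Since $\|u_m-u_t\|_\infty\le r_t/3$, we have $f(u_m)=\phi_m(u_m)$. Therefore
$$f(x)-\min_{\mathbf D} f\ge4^{-m}\|x-u_m\|_\infty .$$

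In the *ideal run*, round $t$ is answered using $f_t$ instead of $f$. Given $u_1,\dots,u_{t-1}$, the queries of round $t$ are then independent of $u_t$, so each lies in $B_t$ with probability at most $\theta_t^d$. Likewise, $\|\widehat X-u_m\|_\infty\ge r_M/16$ with probability at least $3/4$.

Suppose the real and ideal joint laws of the centers and the transcript are within total variation $1/4$. Then the real error is at least $h_M/64$ with probability at least $1/2$, so
$$\text{risk}\ \ge\ h_M/128 . \tag{6}$$
For $M=0$ this exceeds $\epsilon$. Thus at least one round is always needed.

**Exact first-order oracle.** Take $\theta_t=(4mn)^{-1/d}$. With probability at least $3/4$, for every $t$ no ideal query of round $t$ lies in $B_t$. The two runs then coincide by (5), so (6) applies. Since $h_t=\theta_th_{t-1}/16$, risk at most $\epsilon$ forces
$$M\ge\frac{c\log(1/\epsilon)}{1+(\log n)/d}. \tag{7}$$

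**Values with standard Gaussian noise.** Put $y_t=\log(4mnh_t^2)$ and choose recursively
$$\theta_t=\exp\big(-\max\{y_{t-1},0\}/(d+2)\big).$$
By (5) and the chain rule,
$$D_{\rm kl}(\text{ideal}\,\|\,\text{real})\le\frac n2\sum_{t=1}^Mh_t^2\theta_t^d\le\frac n2\sum_{t=1}^Mh_{t-1}^2\theta_t^{d+2}\le\frac18 .$$
Pinsker's inequality gives (6).

Risk at most $\epsilon$ therefore forces $y_M\le y^*:=\log(4mn(128\epsilon)^2)$, and $y^*>0$ by (2). Let $z_t=y_t+(d+2)\log16$, and define $z^*$ from $y^*$ in the same way. As long as $y_{t-1}\ge0$, we have $z_t=\frac d{d+2}z_{t-1}$. Considering the first $t$ with $y_t\le y^*$ gives $M\ge\frac d2\log(z_0/z^*)$.

By (2), $z_0-z^*\ge(\kappa_0-\kappa_1)/2$ and $z^*\le C(d+\kappa_1)$. Hence
$$M\ge c\,d\log\frac{d+\kappa_0}{d+\kappa_1}. \tag{8}$$

### B.2. A damped chain

Suppose $\log n\le d/1600$. Put $\eta=4\sqrt{(\log n)/d}\le1/10$ and $a_t=e^{-4\eta t}$. We show that risk at most $\epsilon$ forces
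$$m\ge\frac{\log(1/\epsilon)}{16\eta}. \tag{9}$$
This is automatic if $m>d/2$, so assume $m\le d/2$.

Let $v_1,\dots,v_m$ be the first columns of a uniformly random orthogonal matrix. For $1\le j\le t\le m$, define
$$U_j^t=\{u\in\mathbf B:\ u\perp v_1,\dots,v_j,\ \ |\langle u,v_s\rangle|\le\eta\text{ for }j<s\le t\},$$
$$\phi_j^t(y)=a_j\Big[a_j-\langle v_j,y\rangle+\max_{u\in U_j^t}\langle u,y\rangle\Big],\qquad F_t=\max_{j\le t}\phi^t_j .$$
The function $F_t$ is convex and 2-Lipschitz, and it depends only on $v_1,\dots,v_t$. The objective is
$$f(x)=\frac12+\frac{F_m\big(2d(x-u_0)\big)}{6d^2},$$
where $u_0$ is the center of $\mathbf D$. It is 1-Lipschitz and $[0,1]$-valued on $\mathbf D$. We work in the variable $y=2d(x-u_0)$.

The point $y^*=2\sum_sa_sv_s$ has norm at most $1/(2\eta)\le d$, so it is feasible. For $u\in U_j^m$,
$$\langle u,y^*\rangle\le2\eta\sum_{s>j}a_s\le a_j/2 .$$
Therefore $F_m(y^*)<0$.

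In the ideal run, answer round $t$ using $F_t$, and treat the output as a query in round $m$. A query $y$ of round $t$ depends only on $v_1,\dots,v_{t-1}$ and the algorithm's seed. Let $r$ be its distance from the span of these vectors.

For $j\le t$, measurably choose maximizers $w_j\in U_j^t$ of $\langle\cdot,y\rangle$ such that the least-norm subgradient of $F_t$ at $y$ is a convex combination of the vectors $a_j(w_j-v_j)$ over the active indices $j$. Consider the conditions
$$|\langle v_s,y\rangle|\le\eta r\quad(s\ge t),\qquad\quad|\langle v_s,w_j\rangle|\le\eta\quad(j\le t<s). \tag{10}$$
Condition on $v_1,\dots,v_{t-1}$ for the first kind and on $v_1,\dots,v_t$ for the second. By (F3), each condition fails with probability at most $2n^{-4}$. There are at most $2nm^3$ of them over the whole run. So they all hold with probability at least $1/2$.

On this event, $\phi_t^t(y)\ge a_t[a_t+(1-2\eta)r]$. For $s>t$,
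$$\phi_s^m(y)\le a_s[a_s+(1+\eta)r]<\phi_t^t(y),$$
because $e^{-4\eta}(1+\eta)\le1-2\eta$. For $j\le t$ we have $w_j\in U_j^m\subset U_j^t$, so $\phi_j^m(y)=\phi_j^t(y)$.

It follows that $F_m(y)=F_t(y)$, and that $\partial F_m(y)$ is a subset of $\partial F_t(y)$ containing its least-norm element. By induction on the rounds, the real and ideal runs coincide, and $F_m\ge a_m^2$ at the output.

The risk is thus at least $e^{-8\eta m}/(12d^2)$. Since $12d^2\epsilon\le\sqrt\epsilon$ by (2), this proves (9).

### B.3. Conclusion

If $\log n\le d/1600$, both bounds follow from (9), from $M\ge1$ and from Lemma 5(b). Otherwise they follow from (7), (8), $M\ge1$ and Lemma 5(c).

Let $\mathcal F_{\rm hard}$ consist of all the functions constructed above, over all admissible $m\le2\Lambda$. Those of B.1 are Lipschitz in at most $2d\Lambda$ coordinates in $[0,1]$, with respect to the maximum norm. Those of B.2 are rotations of one function for each $m$, so they are Lipschitz in an orthogonal matrix, with respect to the operator norm. All the Lipschitz constants are at most 1. Volumetric nets give $H(\mathcal F_{\rm hard},\gamma)\le C\Lambda^2\log(2/\gamma)$. ∎

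## Appendix C. Convex hulls of bodies that nearly agree

Let $P\ge p$ exceed a sufficiently large absolute constant, and put
$$\rho=P^{-20},\qquad s=1/(10P).$$
Let $\mu$ be a measure on $\mathbb R^p$ with density $e^{-\lambda}$, where $\lambda$ is affine. Let $\mathcal K$ be a family of convex bodies, on each of which $\lambda$ varies by at most $P$. Fix $K_0\in\mathcal K$ with $\mu(K_0)=1$, and use coordinates in which $\mu|_{K_0}$ has mean zero and identity covariance.

**Lemma 6.** *Suppose there are a measurable set $\Omega$ and a number $\eta\le\rho^2$ such that, for every $K\in\mathcal K$,*
$$\mu\big((1+\rho)K_0\setminus\Omega\big)\le\rho^2,\qquad\mu(K\setminus\Omega)\le\rho^2,\qquad\mu\big((K\triangle K_0)\cap\Omega\big)\le\eta . \tag{11}$$
*Then:*

*(a) $\frac1{10}\mathbf B\subset K\subset40P\,\mathbf B$ for every $K\in\mathcal K$.*

*(b) If $K_1,\dots,K_m\in\mathcal K$ and $m\eta\le\rho^2$, then $S=\operatorname{conv}(K_0\cup\dots\cup K_m)$ satisfies $\mu(S)\le2$.*

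The essential point is that the mass outside $\Omega$ is paid for once, however large $m$ is.

**Proof of (a).** Both $\mu(K\setminus K_0)$ and $\mu(K_0\setminus K)$ are at most $2\rho^2$. If $K$ omitted a point of $\frac1{10}\mathbf B$, then by (F2) it would miss a halfspace of $\mu|_{K_0}$-mass at least $1/e-1/10$. This is impossible.

Now suppose $y\in K$ has $|y|>40P$, and let $a=y/|y|$. By Chebyshev's inequality, $K\cap K_0\cap\{\langle a,z\rangle\ge-2\}$ has mass at least $0.7$. The map $z\mapsto(1-s)z+sy$ sends this set into $K\cap\{\langle a,z\rangle\ge2\}$, and it multiplies mass by at least $(1-s)^pe^{-sP}\ge0.8$. But the target set has mass at most $1/4+2\rho^2$, a contradiction.

**Proof of (b).** Let $N_i$ be the Minkowski functional of $K_i$. By (a), $N_i$ is 10-Lipschitz, and $|\lambda(z)-\lambda(0)|\le PN_0(z)\le10P|z|$. Hence, for subsets of $2K_0$, dilation by $1+r$ with $|r|\le s$ changes mass by a factor $e^{O(P|r|)}$. Translation by $v$ changes it by a factor $e^{O(P|v|)}$.

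*Step 1: the functionals agree near most of the boundary.* Call the ray through $y\in\partial K_0$ *bad* if $|N_i(y)-1|>2\rho$ for some $i$. On a bad ray, one of the segments $[1-\rho,1]y$ and $(1,1+\rho]y$ lies in
$$U=(1+\rho)K_0\cap\bigcup_{i\le m}(K_i\triangle K_0).$$
By (11), $\mu(U)\le\rho^2+m\eta\le2\rho^2$.

The radial density $r^{p-1}e^{-\lambda(ry)}$ varies by a bounded factor on $[1-s,1+s]$. So the set $E$ of points of the shell $\{|N_0-1|\le s\}$ that lie on bad rays satisfies
$$\mu(E)\le C(s/\rho)\mu(U)\le C\rho .$$
Elsewhere in this shell, $|N_i-N_0|\le3\rho$ for all $i$.

*Step 2: their subgradients agree too.* Let $\xi=\sqrt\rho$, $L=(1+s/2)K_0$ and $\Sigma=L\setminus K_0$. For each coordinate vector $e_l$, define
$$\psi_l(z)=\frac{N_0(z+\xi e_l)-N_0(z)}\xi,\qquad\Delta_l(z)=\psi_l(z)-\psi_l(z-\xi e_l)\ge0 .$$
Since $L\pm\xi e_l\subset(1+10\xi)L$, the measure $\mu|_L$ differs from its translate by $\xi e_l$ by at most $CP\xi$ in total variation. As $|\psi_l|\le10$,
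$$\int_L\sum_l\Delta_l\,d\mu\le CP^2\xi .$$

Call $z\in\Sigma$ *regular* if $\sum_l\Delta_l(z)\le\rho^{1/4}$ and none of the points $z$, $z\pm\xi e_l$ lies in $E$. All these points lie in the shell of Step 1. By Markov's inequality and Step 1, the irregular points have mass at most $CP^2\rho^{1/4}$.

Let $z$ be regular and take $a_i\in\partial N_i(z)$ for $0\le i\le m$. Each coordinate of $a_i$ lies between the backward and forward difference quotients of $N_i$. Therefore
$$|a_i-a_0|\le\sum_l\big(\Delta_l(z)+6\rho/\xi\big)\le2\rho^{1/4}.$$

*Step 3: the hull barely enters $\Sigma$.* For $y\in K_i$ we have $\langle a_i,y\rangle\le1$, so by (a),
$$\langle a_0,y\rangle\le1+80P\rho^{1/4}.$$
This linear inequality does not depend on $i$, so it holds on all of $S$. Since $\langle a_0,z\rangle=N_0(z)$, a regular point $z\in S$ must satisfy $1<N_0(z)\le1+80P\rho^{1/4}$. Such points have mass at most $CP^2\rho^{1/4}$. Adding the irregular points gives
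$$\mu(S\cap\Sigma)\le CP^2\rho^{1/4}=CP^{-3}.$$

*Step 4: extrapolation.* By (F1), $\varphi(r)=\log\mu(S\cap rK_0)$ is concave for $r>0$. We have $\varphi(1)=0$ and $\varphi(1+s/2)\le CP^{-3}$. By (a), $S\subset400PK_0$. Hence
$$\log\mu(S)=\varphi(400P)\le\frac{400P}{s/2}\,CP^{-3}\le\log2$$
once $P$ is large enough. ∎

## Appendix D. Proof of Theorem 2

Set $p=d+1$ and $P=C_0\Lambda$, where the absolute constant $C_0$ is large enough for Lemma 6 and the estimates below. Define $\rho$ and $s$ as in Appendix C. The constant $A$ is chosen after $C_0$.

### D.1. Measures on epigraphs

Let $\mu_\beta$ have density $e^{-\beta t}$ at $z=(x,t)\in\mathbb R^p$. For $g\in\mathcal F$, put
$$E_g=\{(x,t):x\in\mathbf D,\ t\ge g(x)\},\qquad Z_g(\beta)=\mu_\beta(E_g),\qquad\nu_{g,\beta}=\mu_\beta|_{E_g}/Z_g(\beta).$$Define the truncated epigraph
$$K_{g,\beta}=E_g\cap\big\{t\le\textstyle\min_{\mathbf D}g+P/\beta\big\}.$$
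Part (b) of the next lemma is the cooling estimate of Lovász and Vempala (2006). We include its short proof.

**Lemma 7.** *(a) $\nu_{g,\beta}(K_{g,\beta})\ge1-1/n$.*

*(b) Suppose $0\le\log(\beta'/\beta)\le\max\{k/p,\sqrt{k/p}\}$, and let*
$$\ell_g(z)=e^{-(\beta'-\beta)t}Z_g(\beta)/Z_g(\beta').$$
*On $E_g$ this is the density of $\nu_{g,\beta'}$ with respect to $\nu_{g,\beta}$, and $\int\ell_g^2\,d\nu_{g,\beta}\le e^k$.*

**Proof.** Translate so that a lowest point of $E_g$ is the origin. Then $E_g\subset2E_g$, so $Z_g(\beta/2)\le2^pZ_g(\beta)$. By Markov's inequality, the mass omitted in (a) is at most $2^pe^{-P/2}\le1/n$.

Next, $\beta^pZ_g(\beta)=\int_{\beta E_g}e^{-t}\,dz$ is log-concave in $\beta$ by (F1). With $u=\log(\beta'/\beta)$, this gives
$$\int\ell_g^2\,d\nu_{g,\beta}=\frac{Z_g(2\beta'-\beta)Z_g(\beta)}{Z_g(\beta')^2}\le e^{p\chi(u)},\qquad\chi(u):=u-\log(2-e^{-u}).$$
Clearly $\chi(u)\le u$. Also $\chi(u)\le u^2$, because $\chi(0)=\chi'(0)=0$ and $\chi''\le2$. ∎

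### D.2. Description of the algorithm

Let $\gamma=\epsilon\Lambda^{-A}$ and $H=\epsilon\sqrt n$. By (3), $\mathcal F$ has a $\gamma$-net $\mathcal G$ with $\log|\mathcal G|\le H$. Let $g^*\in\mathcal G$ approximate the objective $f$, and set $\bar\beta=2P/\epsilon$.

A round that starts at $\beta\in[1,\bar\beta)$ uses the parameters
$$k=\frac1{12}\log\frac n{H\beta^2},\qquad\beta'=\min\Big\{\bar\beta,\ \beta e^{\max\{k/p,\sqrt{k/p}\}}\Big\},\qquad\tau=\frac{\rho^2}{100\beta'} .$$
For $A$ large, (2) gives
$$e^k\ge P^{50},\qquad\beta'\le\beta e^k,\qquad\gamma\le\tau/2,\qquad1/n\le e^{-12k}. \tag{12}$$

The algorithm maintains a set of candidates $V\subset\mathcal G$ and convex bodies $S\subset W\subset\mathbb R^p$. Initially,
$$\beta=1,\qquad V=\mathcal G,\qquad S=\mathbf D\times[0,1+P],\qquad W=S+\rho(S-S).$$
Each round consists of the following steps.

1. **Sample.** Draw $N=\lceil He^{8k}\rceil$ independent points $(X_i,t_i)$ from $Q=\mu_\beta|_W/\mu_\beta(W)$. Query each $X_i$ that lies in $\mathbf D$ exactly $\lfloor n/N\rfloor$ times, and let $\bar Y_i$ be the average reply.
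2. **Eliminate.** Let $V'$ consist of those $g\in V$ with $|g(X_i)-\bar Y_i|\le\tau$ at every queried point.
3. **Normalize.** Choose $g_0\in V'$ to maximize $Z_g(\beta')$. Put $K_0=K_{g_0,\beta'}$ and $\mu=\mu_{\beta'}/\mu_{\beta'}(K_0)$. Let $z_0$ be the mean of $\mu|_{K_0}$.
4. **Cover.** Start from $S'=K_0$. While some $g\in V'$ has $\mu(K_{g,\beta'}\setminus S')>e^{-3k}/4$, replace $S'$ by $\operatorname{conv}(S'\cup K_{g,\beta'})$.
5. **Continue.** If $\beta'=\bar\beta$, output the $x$-component of $z_0$. Otherwise put $W'=z_0+(1+s)(S'-z_0)$ and proceed with $(\beta',V',S',W')$.

If $V'$ is empty, the algorithm outputs an arbitrary point. Only step 1 uses the oracle, and it makes at most $n$ queries.

### D.3. The statistical step

There are at least $\beta^2e^{4k}/4$ repetitions at each point. By (12) and the subgaussian tail bound, $|\bar Y_i-f(X_i)|\le\tau/2$ for all $i$, except with probability $2n^{-3}$. On this event $g^*$ survives the round.

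The rest is the finite-class argument of Blumer et al. (1987). A set of $Q$-mass greater than $e^{-7k}$ is missed by all $N$ samples with probability at most $\exp(-He^k)$. Take a union bound over $\mathcal G$. Except with an additional probability $n^{-3}$, every $g\in V'$ satisfies
$$Q\{(x,t):x\in\mathbf D,\ |g(x)-g^*(x)|>2\tau\}\le e^{-7k}. \tag{13}$$
For now, assume that these events occur in every round.

### D.4. The inductive argument

We claim that at the start of every round, each $g\in V$ satisfies:

* **(I1)** $\mu_\beta(W)\le6Z_g(\beta)$;
* **(I2)** $\nu_{g,\beta}(S)\ge1-e^{-3k}$;
* **(I3)** $z+\rho(z-y)\in W$ for all $z\in S$ and $y\in K_{g,\beta}$.

Initially $K_{g,1}\subset S$, $\mu_1(W)\le2$ and $Z_g(1)\ge1/e$, so all three hold. Assume that they hold in some round, and write $K_g=K_{g,\beta'}$. We verify (11) for the family $\{K_g:g\in V'\}$, with $z_0$ as the origin.

By the choice of $g_0$ and Lemma 7(a),
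$$Z_g(\beta')\le2\mu_{\beta'}(K_0)\qquad(g\in V'). \tag{14}$$
Define
$$\Omega_1=\Big\{z\in W:\frac{d\mu}{dQ}(z)\le24e^{2k}\Big\},\qquad\Gamma=\{(x,t):x\in\mathbf D,\ |t-g_0(x)|\le4\tau\},\qquad\Omega=\Omega_1\setminus\Gamma .$$
Integrating in $t$ and using (14) gives $\mu(\Gamma)\le18\beta'\tau\le\rho^2/5$.

**Most of each body lies in $\Omega$.** Put $G_g=K_g\cap S\cap\{\ell_g\le e^{2k}\}$. Lemma 7(b), (I2) and the Cauchy–Schwarz inequality give $\nu_{g,\beta'}(S^c)\le e^{-k}$. Lemma 7(b) and Markov's inequality give $\nu_{g,\beta'}(\ell_g>e^{2k})\le e^{-k}$. By (14),
$$\mu(K_g\setminus G_g)\le4e^{-k}.$$
By (I1) and (14), $d\mu/dQ\le12\ell_g$ on $W$, so $G_g\subset\Omega_1$. Hence $\mu(K_g\setminus\Omega)\le4e^{-k}+\rho^2/5\le\rho^2$.

**So does most of a dilate of $K_0$.** Let $Tz=z+\rho(z-z_0)$. For $z\in G_{g_0}$, (I3) gives $Tz\in W$. Moreover $\ell_{g_0}(Tz)\le e^{\rho P}\ell_{g_0}(z)\le2e^{2k}$. Thus $TG_{g_0}\subset\Omega_1$. On subsets of $K_0$, the map $T$ at most doubles mass. Therefore
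$$\mu(TK_0\setminus\Omega)\le8e^{-k}+\rho^2/5\le\rho^2 .$$

**The bodies agree on $\Omega$.** The truncated parts of $E_g$ and $E_{g_0}$ have total $\mu$-mass at most $4/n$. Any other point $(x,t)$ of $(K_g\triangle K_0)\cap\Omega$ has $t$ between $g(x)$ and $g_0(x)$. Since it lies outside $\Gamma$, it satisfies $|g(x)-g_0(x)|>4\tau$. By (13), such points have $Q$-mass at most $2e^{-7k}$. Consequently,
$$\mu\big((K_g\triangle K_0)\cap\Omega\big)\le48e^{-5k}+4/n\le52e^{-5k}=:\eta .$$

So Lemma 6 applies, after a linear change of coordinates. Suppose step 4 made $m=\lceil4e^{3k}\rceil$ additions. The hull would then have mass greater than 2. But $m\eta\le\rho^2$ by (12), contradicting Lemma 6(b). Hence step 4 stops earlier, and Lemma 6(b) gives $\mu(S')\le2$.

It remains to check the invariants for the next round. Each $g\in V'$ has $\mu(K_g)\ge1-2\rho^2$.

* By Lemma 6(a), every $K_g$ contains $z_0$. So $\beta't$ differs from its value at $z_0$ by at most $P$ on $S'$. Thus $\mu(W')\le2(1+s)^pe^{sP}\le5/2$, which gives (I1).
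* The stopping rule in step 4 and Lemma 7(a) give $\nu_{g,\beta'}((S')^c)\le e^{-3k}/2+1/n\le e^{-3k}$. This gives (I2), because $k$ decreases from round to round.
* In the coordinates of Lemma 6, any $z\in S'$ and $y\in K_g$ satisfy $\rho(z-y)\in80P\rho\,\mathbf B\subset sS'$. This gives (I3).

### D.5. Finishing the proof

**Number of rounds.** Put $\kappa=\log(n/\beta^2)$ and $b=2\log(2P)$. The variable $\kappa$ decreases from $\kappa_0$ to $\kappa_1-b$, and (2) gives $b\le\min\{\kappa_1/4,\kappa_0-\kappa_1\}$. Since $\log H=\kappa_1/2\le2\kappa/3$, we have $k\ge\kappa/36$ throughout.

Every round except the last therefore lowers $\kappa$ by at least $c(\sqrt{\kappa/d}+\kappa/d)$. By concavity, it lowers $\Phi(\kappa)$ by at least a constant. Hence
$$M\le1+C\big(\Phi(\kappa_0)-\Phi(\kappa_1-b)\big).$$
On $[\kappa_1-b,\kappa_1+b]$, the derivative $\Phi'$ varies by a factor of at most 2. So
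$$\Phi(\kappa_1)-\Phi(\kappa_1-b)\le2\big(\Phi(\kappa_0)-\Phi(\kappa_1)\big),$$
and $M\le C\,\mathsf R_0$.

**Error.** In the last round, Lemma 6(a) gives $z_0\in K_{g^*,\bar\beta}$. Thus
$$f(\widehat X)-\min_{\mathbf D}f\le P/\bar\beta+2\gamma\le3\epsilon/4 .$$
The events of D.3 fail in some round with probability at most $3Mn^{-3}\le\epsilon/4$, and the error never exceeds 1. The expected error is therefore at most $\epsilon$.

The remaining assertions of Theorem 2 follow from Theorem 1 and Lemma 5(a,b), since the algorithm can ignore subgradients. ∎

## Appendix E. Proofs of the corollaries

**Proof of Corollary 3.** The choice $\epsilon=\Lambda^B/\sqrt n$ satisfies (2). It also satisfies (3), because $H(\mathcal F,\epsilon\Lambda^{-A})\le\Lambda^{b+1}\le\epsilon\sqrt n$.

Let $w=\kappa_0/d$ and $w_1=\kappa_1/d$, so that
$$\mathsf R_0=1+d\log(1+\sqrt w)-d\log(1+\sqrt{w_1}).$$
The upper bound follows from Theorem 2, since $d\log(1+\sqrt w)\ge\log2$.

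For the lower bound, $\kappa_1=2B\log\Lambda$ gives
$$w_1\le\bar w:=\min\{w/4,\ 2B(1+\log(1+w))\}.$$
The ratio $\log(1+\sqrt{\bar w})/\log(1+\sqrt w)$ is continuous and less than 1 for $w>0$. It tends to $1/2$ as $w\to0$ and to $0$ as $w\to\infty$. So it is bounded away from 1 by an amount depending only on $B$, and Theorem 1 completes the proof. ∎

**Proof of Corollary 4.** We use the standard empirical approximation argument. Apply Hoeffding's inequality on a $\gamma/4$-net of $\mathbf D$. It shows that every member of $\mathcal F$ is uniformly within $3\gamma/4$ of an average of $\lceil Cd\gamma^{-2}\log(Cd/\gamma)\rceil$ functions $\ell(\cdot;\xi)$. Moving each $\xi$ to a $\gamma/4$-net of $[0,1]^q$ yields
$$H(\mathcal F,\gamma)\le Cdq\,\gamma^{-2}\log^2(Cdq/\gamma).$$
For $\gamma=\epsilon\Lambda^{-A}\ge\epsilon^2$, the right side is at most $\epsilon^{-6}\le\epsilon\sqrt n$. So (3) holds, and the hypotheses also imply (2). Apply Theorem 2 and Lemma 5(b). ∎
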